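# Two contacts and a tie-breaker: a short proof of the word-of-mouth herding theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Banerjee and Fudenberg (2004) study a continuum of Bayesian agents who choose between two actions, with finitely many states of the world. Their main theorem says that if (a) sampling is proportional, (b) each newcomer samples at least two others, and (c) signals carry some information, then the population converges to a point where everyone acts alike, and which is stationary when indifferent agents imitate. This paper derives the theorem from one elementary identity. A newcomer could follow two of her contacts when they agree, and let her signal break the tie when they do not. The gain from this rule is at least a constant times the probability of disagreement, so total disagreement over time is finite. With two states and minimally informative signals, the same bound gives convergence to efficiency at a geometric rate.

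*JEL classification:* C72; D83

*Keywords:* Social learning; Word-of-mouth; Herding; Majority rule

## 1. Introduction

This paper gives a short proof of the main theorem of Banerjee and Fudenberg (2004), henceforth BF. The theorem says that rational word-of-mouth learning ends in unanimity when newcomers draw representative samples of two or more people and also receive an informative signal.

Suppose you have moved to a town with two garages, and you ask two neighbors which one they use. If they name the same garage, you go there. If not, you act on a hunch that is right slightly more often than it is wrong. Say that a fraction $y$ of the town uses the better garage, and that your hunch is right with probability $\frac12+\delta$. Then you choose well with probability

$$y^2+2y(1-y)\left(\tfrac12+\delta\right)=y+2\delta\,y(1-y). \tag{1.1}$$

You beat the town average by an amount proportional to the chance that two residents disagree. A Bayesian newcomer does at least as well in expectation. Since the average cannot rise by an unbounded amount, disagreement must die out.

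That is essentially the whole argument. BF proceed indirectly. They suppose that imitation cannot be improved upon, deduce from exchangeability that agents with mixed samples are indifferent, and contradict this with Bayes' formula. They then use continuity of the law of motion to bound the improvement away from zero outside a neighborhood of the unanimous points. Identity (1.1) replaces all of these steps. The proof below computes no posterior, analyzes no case of equality, and needs no continuity of the law of motion, which in fact can fail.

The proof also supplies two points that BF leave implicit: the path settles at a single unanimous point, and that point is stationary.

Section 2 describes the model and Section 3 proves the theorem. That section also derives BF's efficiency result, which assumes two states and minimally informative signals, and treats samples of three or more without signals when there are two states. Section 4 discusses earlier work.

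## 2. The model

There are two actions, $a$ and $b$, and finitely many states $i$, with prior probabilities $p_i>0$. In the event $\bar\theta$, action $a$ has expected payoff $\overline\Delta>0$ and $b$ has expected payoff $0$. In the complementary event $\underline\theta$, action $b$ has expected payoff $-\underline\Delta>0$ and $a$ has expected payoff $0$. Call the better action *correct*. Let $w_i=p_i\overline\Delta$ for $i\in\bar\theta$ and $w_i=-p_i\underline\Delta$ for $i\in\underline\theta$, so that every $w_i$ is positive.

The population has mass one. A *position* $\mathbf x=(x_i)$ lists the share using $a$ in each state. Let $y_i$ be the share using the correct action, which is $x_i$ for $i\in\bar\theta$ and $1-x_i$ for $i\in\underline\theta$. The average payoff is the bounded affine function

$$U(\mathbf x)=\sum_i w_i y_i .$$

A *corner*, or herding point, is a position with every $x_i\in\{0,1\}$.

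Each period, a representative fraction $\gamma\in(0,1]$ of the population is replaced. Sampling is *proportional*: a newcomer contacts $N$ independent draws from the current population, and observes the numbers $\zeta$ of $a$-users and $b$-users among them. She also observes a signal $s$. Given the state and $\zeta$, its density is $f(s\mid\bar\theta,\zeta)$ or $f(s\mid\underline\theta,\zeta)$, according to the event containing the state.

**Definition.** Signals *convey some information* if these two distributions differ for every $\zeta$.

A *rule* $\sigma$ maps $(\zeta,s)$ to a probability of choosing $a$. At position $\mathbf x$ it earns

$$W(\sigma,\mathbf x)=\sum_i w_i\Pr(\sigma\text{ chooses correctly}\mid i,\mathbf x).$$

For fixed $\sigma$ this is a polynomial in $\mathbf x$, because $\zeta$ is binomial. Let $V(\mathbf x)=\max_\sigma W(\sigma,\mathbf x)$ be the payoff of a Bayesian newcomer.

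An *equilibrium path* starts from any $\mathbf x(0)$ and satisfies

$$\mathbf x(t+1)=(1-\gamma)\mathbf x(t)+\gamma\,\mathbf z(t), \tag{2.1}$$

where $z_i(t)$ is the probability of choosing $a$ in state $i$ under a rule $\sigma_t$ that is optimal at $\mathbf x(t)$. Ties may be broken in any way, and differently at different dates. Since $U$ is affine and $U(\mathbf z(t))=V(\mathbf x(t))$,

$$U(\mathbf x(t+1))-U(\mathbf x(t))=\gamma\,\big[V(\mathbf x(t))-U(\mathbf x(t))\big]. \tag{2.2}$$

**Definition.** A position $\mathbf x$ is *stationary* if some rule that is optimal at $\mathbf x$ reproduces the shares $\mathbf x$.

At a corner this says that imitation is weakly optimal. That is also BF's criterion, as expressed by the weak inequalities in their Theorem 2. Section 3.4 shows why the treatment of ties matters.

## 3. Proportional sampling

### 3.1. A preliminary lemma

The first step is to turn the signal into the hunch of the Introduction.

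**Lemma 1.** *If signals convey some information, there are a number $\delta>0$ and a randomized guess, based on $(\zeta,s)$, that is correct with probability at least $\frac12+\delta$ conditional on any state and any $\zeta$.*

**Proof.** For each $\zeta$, take a set $E$ of signals that has probability $u$ under $\bar\theta$ and $v<u$ under $\underline\theta$. Guess $a$ with probability

$$\tfrac12+\tfrac12\mathbf 1_E(s)-\tfrac14(u+v)\in[0,1].$$

This has mean $\frac12+\frac14(u-v)$ under $\bar\theta$ and $\frac12-\frac14(u-v)$ under $\underline\theta$. Let $\delta$ be the least value of $\frac14(u-v)$ over the finitely many $\zeta$. □

### 3.2. The convergence theorem

Parts (a)–(c) of the next result are BF's Theorem 1.

**Theorem 1.** *Suppose that sampling is proportional, $N\ge2$, and signals convey some information. On every equilibrium path,*

$$U(\mathbf x(t+1))-U(\mathbf x(t))\ \ge\ 2\gamma\delta\sum_i w_i\,x_i(t)\big(1-x_i(t)\big). \tag{3.1}$$

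*Moreover:*

(a) *$U$ strictly increases whenever $\mathbf x(t)$ is not a corner;*

(b) *every stationary point is a corner;*

(c) *the path converges to a stationary corner.*

**Proof.** A newcomer could pick two of her contacts at random, without replacement, and take the majority of their two actions and her guess. Given the state, the two contacts are independent draws from the population. Given also $\zeta$ and the pair picked, the guess is correct with probability at least $\frac12+\delta$. By (1.1), she is correct in state $i$ with probability at least $y_i+2\delta x_i(1-x_i)$. Multiplying by $w_i$, summing, and using (2.2) gives (3.1), and with it (a) and (b).

Since $U$ is bounded, $U(\mathbf x(t))$ increases to a limit $U^*$, and summing (3.1) over $t$ gives

$$\sum_t x_i(t)\big(1-x_i(t)\big)<\infty\qquad\text{for every } i.$$

So $x_i(t)$ approaches the set $\{0,1\}$. It converges unless it keeps jumping from one end of the interval to the other, with jumps whose size tends to $1$. If $\gamma<1$ this is impossible, because no step exceeds $\gamma$.

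If $\gamma=1$, such jumps would give a subsequence along which $(\mathbf x(t),\mathbf x(t+1))$ tends to a pair of distinct corners $(\mathbf c,\mathbf c')$, with $U(\mathbf c)=U(\mathbf c')=U^*$. Let a date-$t$ newcomer take the majority of one random contact's action, the action prescribed by $\sigma_t$, and her guess. In state $i$, the first two votes are those specified by $c_i$ and $c_i'$, with probability tending to one. They decide if $c_i=c_i'$, and the guess decides otherwise. The lower limit of her payoff is therefore at least

$$\tfrac12U(\mathbf c)+\tfrac12U(\mathbf c')+\delta\sum_{i:\,c_i\ne c_i'}w_i\ >\ U^*.$$

This is impossible, since (2.2) gives $V(\mathbf x(t))\to U^*$.

Thus $\mathbf x(t)$ converges to a corner $\mathbf x^*$ for every $\gamma$. For any rule $\sigma$,

$$W(\sigma,\mathbf x^*)=\lim_t W(\sigma,\mathbf x(t))\le\lim_t V(\mathbf x(t))=U(\mathbf x^*). \tag{3.2}$$

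Copying a contact earns exactly $U(\mathbf x^*)$, so it is optimal at $\mathbf x^*$. It also reproduces $\mathbf x^*$, which is therefore stationary. □

**Remark.** Nobody is assumed to use the majority rule, which serves only as a lower bound on equilibrium payoffs. The rule improves on imitation state by state, so the proof does not need to know which action a sample favors.

### 3.3. Efficiency

Now suppose there are two states, with $\bar\theta=\{1\}$ and $\underline\theta=\{2\}$. BF call this payoff-determined initial popularity. The efficient point is $(1,0)$. As in BF, let the prior favor $a$, so that $w_1>w_2$.

**Definition.** Signals are *minimally informative* if, for every $\zeta$, the inequality $w_1f(s\mid\bar\theta,\zeta)<w_2f(s\mid\underline\theta,\zeta)$ holds with positive probability in state 2.

In words, the signal alone can overturn the prior. The next result is BF's Theorem 4, with a rate added.

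**Theorem 2.** *In addition to the hypotheses of Theorem 1, suppose there are two states, $w_1>w_2$, and signals are minimally informative. Then every equilibrium path converges to $(1,0)$, and $U$ strictly increases at every other position. The loss $L(t)=U(1,0)-U(\mathbf x(t))$ is $O(\rho^t)$ for every $\rho>1-2\gamma\delta$.*

**Proof.** At $(0,0)$ and $(0,1)$ we have $U\le w_2$, while always choosing $a$ earns $w_1$. At $(1,1)$ every sample is all $a$, and choosing $b$ exactly on the signals in the definition does strictly better than imitation. So $V>U$ at all three inefficient corners. By (2.2), $U$ strictly increases there and none of them is stationary. Theorem 1 now gives the first two claims.

For the rate, note that $L(t)=\sum_iw_i(1-y_i(t))$. Hence (3.1) implies

$$L(t+1)\le\Big(1-2\gamma\delta\min_i y_i(t)\Big)L(t),$$

and $\min_i y_i(t)\to1$. □

### 3.4. Ties

Part (c) of Theorem 1 would be false if the limit had to be fixed under an arbitrary preassigned way of breaking ties.

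**Example 1.** Take two states with prior $(\frac23,\frac13)$, and let $\overline\Delta=-\underline\Delta=1$, $N=2$ and $\gamma<1$. The signal names the correct action with probability $\frac23$ after the sample $aa$, and with probability $\frac35$ after other samples. Appending independent continuous noise makes it atomless.

Start at $\mathbf x=(1-\varepsilon,\,1-1.1\varepsilon)$ with $\varepsilon>0$ small. After a signal naming $b$, the odds on state 1 following $aa$, $ab$ and $bb$ are

$$\Big(\frac{x_1}{x_2}\Big)^2,\qquad \frac{4}{3.3}\cdot\frac{x_1}{x_2},\qquad \frac{4}{3.63}.$$

All three exceed one. So everyone chooses $a$, $\varepsilon$ is replaced by $(1-\gamma)\varepsilon$, and the path converges to $(1,1)$. At that point, an agent whose signal names $b$ is indifferent. The point is fixed if such agents imitate, but not if they choose $b$.

At nearby positions with $x_1<x_2$, agents who see $aa$ and a signal naming $b$ strictly prefer $b$. The law of motion is therefore discontinuous at $(1,1)$ however ties are broken.

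### 3.5. The case of uninformative signals

With two states, a third contact can take the place of the signal.

**Theorem 3.** *Suppose that sampling is proportional, $N\ge3$, there are two states, and $w_1>w_2$. Then (a)–(c) of Theorem 1 hold even if signals convey no information.*

**Proof.** See Appendix A. □

BF state this variant, their Theorem 1′, without restricting the number of states, although their proof treats two. The restriction cannot be dropped.

**Example 2.** Take three equally likely states, with $\bar\theta=\{1,2\}$, $\underline\theta=\{3\}$ and $\overline\Delta=-\underline\Delta=1$. Let signals be uninformative and $\mathbf x=(1,\frac12,\frac12)$. A sample of all $a$'s favors $a$. Any other sample rules out state 1 and leaves the agent indifferent. Copying a random contact is therefore optimal, and (a) and (b) fail for every $N$.

## 4. Related work

The closest work is BF itself. The model and the qualitative conclusions are theirs. So are the use of average payoff as a Lyapunov function, the comparison of equilibrium play with a feasible rule, and the insight that mixed samples let new information in. Chamley (2004, Ch. 5) gives a textbook account of the welfare method. Acemoglu et al. (2011) develop an improvement principle for networks, and Kartik et al. (2024) give a general version based on continuity and compactness.

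The benchmark rule also has precedents. Ellison and Fudenberg (1995) study boundedly rational agents who copy a unanimous sample and otherwise compare payoffs. Schlag (1998) shows that imitating with a probability linear in observed payoff differences is improving in every environment and leads to replicator dynamics. Lemma 1 uses the same kind of linear randomization, and the right side of (1.1) is a replicator step.

Recursion (1.1) itself appears, written for error probabilities, in Chen (2026, Lemma 3). There it describes equilibrium play with symmetric binary signals in a specially constructed network. Chen also bounds an optimal decision by a hypothetical rule that depends on whether a pair of agents disagree.

The contribution here is to observe that, after Lemma 1, this recursion bounds equilibrium payoffs in BF's model for every informative signal structure and every finite set of states. That bound then yields their theorem directly.

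## 5. Concluding remarks

Each hypothesis of Theorem 1 has one job. A sample of two allows contacts to disagree. Proportional sampling makes the resulting gain a gain over the population average. An informative signal resolves a disagreement better than a coin does.

The argument also shows why unanimity need not be efficient. The guaranteed gain vanishes at every corner, whether or not the common action is correct. Ruling out the inefficient corners takes a further assumption, such as those of Theorem 2.

## Appendix A

**Proof of Theorem 3.** Pick three contacts in random order. Given the state, the action of the third is independent of the first two. It is $a$ with probability $x_1$ in state 1 and $x_2$ in state 2. The construction in Lemma 1 turns this action into a guess that is correct with probability $\frac12+\frac14|x_1-x_2|$ in each state. Apply (1.1) with this guess. Always choosing $a$ is also feasible, so

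$$V(\mathbf x)-U(\mathbf x)\ \ge\ g(\mathbf x):=\max\Big\{\tfrac12|x_1-x_2|\sum_iw_ix_i(1-x_i),\ \ w_1-U(\mathbf x)\Big\}.$$

The function $g$ is continuous and nonnegative. Its first argument vanishes only at corners and on the diagonal. Its second equals $(w_1-w_2)(1-x_1)$ on the diagonal and $w_1$ at $(0,1)$. Hence $g$ is positive except at $(1,1)$ and $(1,0)$. With (2.2), this gives (a) and (b).

Summing (2.2) shows that $g(\mathbf x(t))\to0$, so these two corners are the only possible limit points. They have different values of $U$, and $U(\mathbf x(t))$ converges, so the path converges to one of them. The limit is stationary by (3.2). □
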